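# A Short Proof of the Equivalence of Null Space and Orthogonal Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Null space LDA (NLDA) and orthogonal LDA (OLDA) adapt linear discriminant analysis to data with singular scatter matrices. Ye and Xiong (2006) proved that the two methods are equivalent when the ranks of the between-class and within-class scatter matrices add up to the rank of the total scatter matrix.

We give a short, self-contained proof of this theorem. Expanding one square bounds the OLDA criterion by the rank of the between-class scatter, whatever the reduced dimensionality. One matrix equation, multiplied on the left in two ways, then shows that NLDA attains this bound and that the two algorithms return the same matrix up to an orthogonal factor. The proof uses no simultaneous diagonalization, no theorem on rank additivity, and no prior knowledge that the OLDA algorithm is optimal.

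**Keywords:** linear discriminant analysis, null space, orthogonal transformation, rank additivity, sum of squares

## 1. Introduction

Linear discriminant analysis (LDA) looks for a few linear features that separate given classes. When there are more variables than samples, the between-class, within-class, and total scatter matrices $S_b$, $S_w$, and $S_t$ are singular, and the classical method must be modified. NLDA (Chen et al., 2000; Huang et al., 2002) keeps only directions in which the within-class scatter vanishes. OLDA (Ye, 2005) maximizes a pseudo-inverse version of the Fisher criterion over matrices with orthonormal columns.

In (Ye and Xiong, 2006, Theorem 5.2), the NLDA transformation was shown to solve the OLDA problem under the condition

$$\mathrm{C1}:\quad \operatorname{rank}(S_t)=\operatorname{rank}(S_b)+\operatorname{rank}(S_w).$$

That argument builds a basis from two null spaces, block-diagonalizes the scatter matrices in it, and ends with a trace estimate. The estimate requires that there be at most $\operatorname{rank}(S_b)$ discriminant vectors. This restriction comes from the solution of the OLDA problem by simultaneous diagonalization in (Ye, 2005).

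Later work offers a spectral route. Under C1, all nonzero eigenvalues of $S_t^+S_b$ equal one (Ye, 2007). For linearly independent samples, Sharma and Paliwal (2012) described NLDA by the equation $G=S_t^+S_bG$ and showed that $S_t^+S_b$ is idempotent; see Feng and Wu (2014), whose corrected account we follow. The maximizers of the pseudo-inverse criterion were characterized by Loog (2007) and Ye (2008).

Our proof needs neither the spectral result nor the characterization. It borrows three elementary ideas:

- the count of the NLDA directions, from Ye and Xiong (2006);
- the equation $S_bG=S_tG$, a form of the fixed-point equation of Sharma and Paliwal (2012);
- a least squares loss, which is twice the unpenalized part of the sparse LDA objective of Gaynanova et al. (2016, Eq. (9) of the arXiv version).

The contribution is the observation that these suffice for the whole theorem. Everything we need from them is derived below.

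Section 2 introduces the scatter matrices, and Sections 3 and 4 define the two methods. Section 5 proves the theorem. Section 6 compares the proof with earlier ones, and Section 7 concludes. Table 1 collects the main symbols.

| Notation | Description | Notation | Description |
|---|---|---|---|
| $m$ | data dimensionality | $\ell$ | reduced dimensionality |
| $t$ | rank of $S_t$ | $q$ | rank of $S_b$ |
| $r$ | nullity of $\tilde S_w$ | $F$ | OLDA criterion |
| $G_N$ | output of NLDA | $G_O$ | output of OLDA |

Table 1: Notation.

## 2. Scatter Matrices

Let $A\in\mathbb R^{m\times n}$ hold $n$ samples with centroid $c$, divided into $k$ classes. Class $i$ has data matrix $A_i$, size $n_i$, and centroid $c_i$. With $e$ an all-ones vector of suitable length, put

$$H_w=\tfrac1{\sqrt n}[A_1-c_1e^T,\dots,A_k-c_ke^T],\qquad H_b=\tfrac1{\sqrt n}[\sqrt{n_1}(c_1-c),\dots,\sqrt{n_k}(c_k-c)],$$

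and $H_t=\frac1{\sqrt n}(A-ce^T)$. The scatter matrices are $S_w=H_wH_w^T$, $S_b=H_bH_b^T$, and $S_t=H_tH_t^T$. Write $t=\operatorname{rank}(S_t)$ and $q=\operatorname{rank}(S_b)$. We assume $q\ge1$, since otherwise neither method returns any vector.

Both methods start from the reduced SVD $H_t=U_1\Sigma_tV_1^T$, in which $U_1\in\mathbb R^{m\times t}$ has orthonormal columns and $\Sigma_t$ is diagonal and positive definite. Thus

$$S_t=S_b+S_w=U_1\Sigma_t^2U_1^T. \tag{1}$$

If $U_1^Tx=0$, then $\|H_b^Tx\|^2+\|H_w^Tx\|^2=x^TS_tx=0$. The columns of $H_b$ and $H_w$ therefore lie in $\operatorname{range}(U_1)$, on which $U_1^T$ is injective. Hence

$$\operatorname{rank}(U_1^TH_b)=q,\qquad \operatorname{rank}(U_1^TH_w)=\operatorname{rank}(S_w). \tag{2}$$

## 3. Null Space LDA

NLDA works with the $t\times t$ matrices $\tilde S_w=U_1^TS_wU_1$ and $\tilde S_b=U_1^TS_bU_1$.

> **Algorithm 1: NLDA** (Huang et al., 2002)
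> 1. Let the columns of $W\in\mathbb R^{t\times r}$ be any orthonormal basis of the null space of $\tilde S_w$.
> 2. Let the columns of $M$ be orthonormal eigenvectors of $W^T\tilde S_bW$, one for each nonzero eigenvalue, counted with multiplicity.
> 3. Return $G_N=U_1WM$.

The variant iNLDA of Ye and Xiong (2006) omits Step 2 and returns $G_*=U_1W$. Since $\tilde S_w=(U_1^TH_w)(U_1^TH_w)^T$, Eq. (2) gives $r=t-\operatorname{rank}(S_w)$. Thus

$$\mathrm{C1}\iff r=q. \tag{3}$$

## 4. Orthogonal LDA

The OLDA problem is to maximize

$$F(G)=\operatorname{trace}\big((G^TS_tG)^+G^TS_bG\big) \tag{4}$$

over $G\in\mathbb R^{m\times\ell}$ with $G^TG=I_\ell$, where $^+$ denotes the Moore–Penrose inverse. We place no restriction on $\ell$.

> **Algorithm 2: OLDA** (Ye, 2005)
> 1. Form $B=\Sigma_t^{-1}U_1^TH_b$, and let $P_q$ hold its first $q$ left singular vectors.
> 2. Compute the reduced QR decomposition $U_1\Sigma_t^{-1}P_q=QR$.
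> 3. Return $G_O=Q$.

By Eq. (2), $B$ has rank $q$, so $\operatorname{range}(P_q)=\operatorname{range}(B)$. Since $U_1\Sigma_t^{-1}$ is injective, $R$ is nonsingular. Thus $G_O$ has $q$ orthonormal columns, and

$$\operatorname{range}(G_O)=\operatorname{range}(U_1\Sigma_t^{-1}B). \tag{5}$$

We do not assume that $G_O$ maximizes $F$.

## 5. Relationship Between NLDA and OLDA

We first bound the criterion by writing $q-F(G)$ as a sum of squares.

**Lemma 5.1** *For every $\ell$ and every $G\in\mathbb R^{m\times\ell}$, we have $F(G)\le q$.*

**Proof** As $S_b$ is positive semi-definite of rank $q$, we can write $S_b=DD^T$ with $D\in\mathbb R^{m\times q}$. Put $T=G^TS_tG$ and $Y=GT^+G^TD$. Since $T^+$ is symmetric and $T^+TT^+=T^+$, both $D^TY$ and $Y^TS_tY$ equal $D^TGT^+G^TD$, whose trace is $F(G)$. Using $S_t=DD^T+H_wH_w^T$ and the Frobenius norm, we obtain

$$0\le\|I_q-D^TY\|^2+\|H_w^TY\|^2=q-2\operatorname{trace}(D^TY)+\operatorname{trace}(Y^TS_tY)=q-F(G). \tag{6}$$

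∎

We can now prove the equivalence. Part (a) below contains Theorem 5.2 of Ye and Xiong (2006), and part (b) identifies the outputs of the algorithms.

**Theorem 5.1** *Suppose that condition C1 holds. Then:*

*(a) $G_*=U_1W$ has orthonormal columns and maximizes $F$ among all real matrices with $m$ rows. In particular, it solves the OLDA problem.*

*(b) $G_N=G_*M$ and $G_*=G_OZ$, where $M$ and $Z$ are $q\times q$ orthogonal matrices.*

**Proof** We have $G_*^TG_*=W^TW=I_r$. Also $\|H_w^TG_*\|^2=\operatorname{trace}(W^T\tilde S_wW)=0$, so $S_wG_*=0$. By Eq. (1),

$$S_bG_*=S_tG_*=U_1\Sigma_t^2W. \tag{7}$$

Multiply Eq. (7) on the left by $G_*^T$:

$$G_*^TS_bG_*=G_*^TS_tG_*=W^T\Sigma_t^2W.$$

This matrix is positive definite, so $F(G_*)=\operatorname{trace}(I_r)=r$. It is also the matrix $W^T\tilde S_bW$ of Algorithm 1. Hence no eigenvector is discarded there, and $M$ is an $r\times r$ orthogonal matrix.

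Multiply Eq. (7) on the left by $U_1\Sigma_t^{-2}U_1^T$:

$$(U_1\Sigma_t^{-1}B)\,H_b^TG_*=G_*.$$

By Eq. (5), $G_*=G_OZ$ for some $Z\in\mathbb R^{q\times r}$, and $Z^TZ=G_*^TG_*=I_r$.

Finally, C1 gives $r=q$ by Eq. (3). So $G_*$ attains the bound of Lemma 5.1, and $Z$ is square. ∎

By part (b), each of $G_N$ and $G_O$ equals $U_1W'$ for some orthonormal basis $W'$ of the null space of $\tilde S_w$, so both are optimal by part (a). Moreover, $\|G_N^Tx\|=\|G_*^Tx\|=\|G_O^Tx\|$ for all $x\in\mathbb R^m$. NLDA, iNLDA, and OLDA therefore give the same distances between points, on test data as well as training data.

The same computations yield two converses.

**Corollary 5.1** *(a) If C1 fails, then $\operatorname{range}(G_N)$ is a proper subspace of $\operatorname{range}(G_O)$.*

*(b) If C1 holds, then every maximizer $G$ of $F$ that has $q$ orthonormal columns, all in $\operatorname{range}(S_t)$, equals $G_*$ times an orthogonal matrix.*

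**Proof** (a) The equality $G_N=G_OZM$ was obtained without C1. The two ranges have dimensions $r$ and $q$, which differ by Eq. (3).

(b) Since $F(G)=q$, Eq. (6) gives $D^TY=I_q$ and $H_w^TY=0$. Thus $Y$ has rank $q$. Its columns lie in $\operatorname{range}(G)$, so they span it, and $S_wG=0$. Writing $G=U_1N$, we find that the $q=r$ columns of $N$ form an orthonormal basis of the null space of $\tilde S_w$. Hence $N$ equals $W$ times an orthogonal matrix. ∎

**Remark 1** *Optimality alone does not imply Theorem 5.1(b), and Corollary 5.1(b) needs the restriction to $\operatorname{range}(S_t)$. Take the four points $(\pm1,\pm1,0)^T$, classified by their first coordinate. Then $S_b=\operatorname{diag}(1,0,0)$ and $S_w=\operatorname{diag}(0,1,0)$, so C1 holds. Every vector $(\cos\theta,0,\sin\theta)^T$ with $\cos\theta\ne0$ maximizes $F$, while both algorithms return $\pm(1,0,0)^T$.*

## 6. Comparison with Earlier Proofs

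### 6.1 The Original Proof

Table 2 shows what replaces each step of Ye and Xiong (2006).

| Claim | Ye and Xiong (2006) | This paper |
|---|---|---|
| $U_1W$ is an NLDA solution | Independence of two null spaces, then block diagonalization (their Lemma 5.1, Theorem 5.1, Corollary 5.1) | First multiplication of Eq. (7) |
| $F(U_1W)=r$ | Trace and rank identity | The same multiplication |
| $F\le q$ when $\ell\le q$ | The same identity and a trace inequality | Eq. (6) |
| Taking $\ell>q$ gains nothing | Their Theorem 4.1, quoted from Ye (2005) and based on simultaneous diagonalization | No separate step |
| The two algorithms give the same subspace | Not derived explicitly | Second multiplication of Eq. (7) |

Table 2: Steps of the original proof and their replacements.

If $\ell\le q$ is made part of the problem, the original trace estimate is about as short as our Lemma 5.1. The advantage of the lemma is that it removes this restriction at no extra cost, so the general OLDA problem never has to be solved. The savings in the first two rows hold under either reading.

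### 6.2 The Spectral Route

The results of Ye (2007) and Sharma and Paliwal (2012) lead to the inclusion $\operatorname{range}(G_O)\subseteq\operatorname{range}(G_*)$. One diagonalizes $BB^T$, counts ranks to show that its eigenvalues are zero or one, and deduces $S_wS_t^+S_b=0$. The same identity follows more quickly from a standard consequence of rank additivity, namely that the ranges of $S_b$ and $S_w$ meet only in zero (for rank additivity, see Marsaglia, 1964). Either way, one must first draw a structural conclusion from C1, because this inclusion is false without C1. Equality of the subspaces and optimality then remain to be shown.

We prove the opposite inclusion, which holds for all data and takes one multiplication. The structural step disappears, and C1 enters only in the last line, as the equality $r=q$.

## 7. Conclusions

The equivalence of NLDA and OLDA rests on two facts that hold for every data set. First, the OLDA criterion never exceeds $q$. Second, NLDA selects an $r$-dimensional subspace of the $q$-dimensional OLDA subspace, and its criterion value is $r$. Condition C1 says exactly that $r=q$. The proof uses the data only through $S_t=S_b+S_w$, so it applies to any pair of positive semi-definite matrices.
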